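# Trading Coverage for Speed: Approximation Thresholds for the $k$-Step-Central Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-step-central shortest path is a shortest path that has as many nodes as possible within $k$ hops. Phosavanh and Matsypura find one in an unweighted $n$-node graph in time $n^{O(k)}$, and show that edge weights make the problem NP-hard. We study how far the exponent can be lowered when a fixed fraction $\alpha$ of the optimum suffices. Let $\alpha_0=1$ and $\alpha_j=1-e^{-\alpha_{j-1}}$. For $\alpha_j<\alpha<\alpha_{j-1}$, we give an $\alpha$-approximation for unweighted graphs that runs in time $n^{O(k^{1/j})}$. We also prove that the power $1/j$ cannot be lowered, even on graphs of maximum degree three. This lower bound takes $k$ as part of the input and assumes the Satisfiability Hypothesis of Stearns and Hunt. The exponent is therefore $k$ above $1-1/e$, drops to $\sqrt k$ just below it, and drops again at each later threshold. On weighted graphs of maximum degree three, we show that a guarantee of $C/k$ is NP-hard for an absolute constant $C$ and every fixed $k>C$. When the nodes of the path count as covered, a quasi-polynomial algorithm matches this bound up to a constant factor.

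## 1 Introduction

### 1.1 Motivation

A transit line should be direct and should pass close to many people. Phosavanh and Matsypura (2026) capture both aims by asking for the shortest path with the most nodes within $k$ hops. Their algorithm takes $O(\operatorname{diam}(G)\,n^{2k+4})$ time on unweighted graphs. Their experiments argue for raising the reach $k$, yet $k$ is the quantity in the exponent.

A planner would often accept a guaranteed fraction $\alpha$ of the best coverage in return for a faster algorithm. We show that this concession pays off in discrete steps. Table 1 lists the first four. Within a step, weakening the guarantee does not change the power of $k$.

| Guarantee | Exponent of $n$ |
|---|---|
| $0.6321\ldots<\alpha<1$ | $k$ |
| $0.4685\ldots<\alpha<0.6321\ldots$ | $k^{1/2}$ |
| $0.3740\ldots<\alpha<0.4685\ldots$ | $k^{1/3}$ |
| $0.3120\ldots<\alpha<0.3740\ldots$ | $k^{1/4}$ |

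**Table 1.** Exponents for unweighted graphs, up to constant factors. Under the Satisfiability Hypothesis, no power of $k$ in the table can be lowered.

### 1.2 Related literature and problem complexity

The case $k=1$ was studied by Matsypura et al. (2023) and Phosavanh and Matsypura (2025). Dragan and Leitert (2017) consider whether some shortest path has *all* nodes within distance $k$. They give an $n^{O(k)}$ algorithm and prove NP-hardness and W[2]-hardness. These results concern exact coverage, and they do not say how the running time depends on the fraction covered.

For ordinary maximum coverage, Feige (1998) proved that $1-1/e$ is the threshold of polynomial-time approximation. Manurangsi (2020) showed, under Gap-ETH, that beating it with $b$ sets needs exponent $\Omega(b)$. This is an analogue of our first step. Dudycz et al. (2020) and Barman et al. (2021) extended Feige's analysis to concave coverage objectives.

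For coverage by a path, Chekuri and Pál (2005) gave a logarithmic approximation in quasi-polynomial time by guessing split points recursively. Couëtoux et al. (2017) used a self-reduction to exclude constant-factor approximations for collecting labels along a path in an acyclic digraph. Recursive gap amplification goes back to Halperin and Krauthgamer (2003), and to the branching-process construction of Halperin et al. (2007), for group Steiner trees. Trade-offs for group and directed Steiner trees are also treated in a recent preprint (arXiv:2612.22610).

We use these ideas. Our algorithm combines recursive splitting with the continuous greedy method of Călinescu et al. (2011) and the shifting technique of Hochbaum and Maass (1985). Our reduction composes Feige's gadget recursively. The new point is that the two recursions can be made to agree exactly, both in the guarantee at each depth and in the power of $k$ that this depth costs. We know of no earlier result that locates these thresholds.

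### 1.3 Our contributions and structure of the paper

Section 2 fixes the notation and the complexity assumption. Section 3 treats short paths with given endpoints, and Section 4 extends this to the full problem (Theorem 1). Section 5 proves the matching conditional lower bound (Theorem 2). Section 6 turns to weighted graphs of maximum degree three. There we prove NP-hardness of the guarantee $C/k$ (Theorem 3), and obtain the guarantee $1/(2k+5)$ for closed neighbourhoods in quasi-polynomial time (Theorem 4). Section 7 concludes.

## 2 Problem definition and notation

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and distance function $d$. It is unweighted until Section 6. Let $1\le k\le n$. For a path $P$, write $\mathcal N_k[P]$ for the set of nodes within $k$ hops of $P$, and put $\mathcal N_k(P)=\mathcal N_k[P]\setminus P$. The open and closed centralities are $C_k(P)=|\mathcal N_k(P)|$ and $C_k[P]=|\mathcal N_k[P]|$. With $\mathcal{SP}(G)$ the set of all shortest paths, the two problems are

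$$\max\{C_k(P):P\in\mathcal{SP}(G)\},\tag{1}$$

$$\max\{C_k[P]:P\in\mathcal{SP}(G)\}.\tag{2}$$

An *$\alpha$-approximation* is a deterministic algorithm that returns a feasible solution worth at least $\alpha$ times the optimum. Define

$$\alpha_0=1,\qquad \alpha_j=1-e^{-\alpha_{j-1}}\quad(j\ge1).$$

This sequence decreases to zero, and $\alpha_j\sim2/j$. It is the probability that a Poisson branching process with mean one survives for $j$ generations.

**Satisfiability Hypothesis** (Stearns and Hunt, 1990). For no $\varepsilon>0$ can satisfiability of CNF formulas of length $N$ be decided in time $2^{O(N^{1-\varepsilon})}$.

We do not use the stronger Exponential Time Hypothesis, whose refutation was announced in 2026. Kundu et al. (2026) list the fixed-power statement, measured in the number of variables, among the hypotheses not known to be ruled out.

## 3 Covering with short paths

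Fix an integer $T\ge2$, and define

$$\psi(x)=1-(1+x/T)^{-T},\qquad \rho_0=1,\qquad \rho_i=\psi(\rho_{i-1}).$$

For each fixed $i$, we have $\rho_i\to\alpha_i$ as $T\to\infty$. The first lemma is a discrete form of continuous greedy with an approximate oracle. We include the proof for completeness.

**Lemma 1.** *Let $\mathcal F_1,\dots,\mathcal F_g$ be nonempty families of subsets of $V$. Suppose that, for any $h$ and any nonnegative weights, an oracle returns a member of $\mathcal F_h$ with at least $\rho$ times the largest weight in $\mathcal F_h$. Then, for nonnegative weights $w$, we can choose sets $S_h\in\mathcal F_h$ that maximise $w(\bigcup_hS_h)$ within a factor $\psi(\rho)$. This takes $gT$ oracle calls and polynomial additional time.*

*Proof.* Keep residual weights, initially $w$, and perform $T$ rounds. In each round, for $h=1,\dots,g$ in turn, call the oracle for $\mathcal F_h$ with the current residual weights. Then multiply the residual weights on the returned set by $1-1/T$.

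Let $w_\tau$ be the residual weights after round $\tau$, and put $\Gamma_\tau=w(V)-w_\tau(V)$. Let $S_1^*,\dots,S_g^*$ be optimal, with value $O$. Residual weights only decrease, so call $h$ of round $\tau$ removes weight at least $(\rho/T)\,w_\tau(S_h^*)$. Hence

$$\Gamma_\tau-\Gamma_{\tau-1}\ \ge\ \frac\rho T\,w_\tau\Big(\bigcup_hS_h^*\Big)\ \ge\ \frac\rho T\,(O-\Gamma_\tau).$$

Thus $O-\Gamma_\tau\le(O-\Gamma_{\tau-1})/(1+\rho/T)$, which gives $\Gamma_T\ge\psi(\rho)\,O$.

Now choose each $S_h$ independently and uniformly among the $T$ sets returned for $\mathcal F_h$. If $n_{hv}$ of these sets contain $v$, then $v$ is missed with probability

$$\prod_h(1-n_{hv}/T)\le(1-1/T)^{\sum_hn_{hv}}.$$

The right side multiplied by $w(v)$ is $w_T(v)$. The expected covered weight is therefore at least $\Gamma_T$. The product formula lets us fix the choices one at a time without lowering the conditional expectation. ∎

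**Lemma 2.** *Fix $i\ge1$. Given an integer $B\ge1$, nodes $a,c$ with $d(a,c)\le B^i$, and nonnegative weights $w$, we can find a shortest $a$–$c$ path $Q$ that maximises $w(\mathcal N_k[Q])$ within a factor $\rho_{i-1}$. The time is $n^{O(B)}$ times a polynomial in the encoding length of $w$.*

*Proof.* If $d(a,c)\le B$, enumerate all shortest $a$–$c$ paths. This covers the case $i=1$.

Otherwise, write $d(a,c)=\lambda_1+\dots+\lambda_g$ with $g\le B$ and $1\le\lambda_h\le B^{i-1}$. Enumerate all sequences of *split nodes* $a=a_0,a_1,\dots,a_g=c$ with $d(a_{h-1},a_h)=\lambda_h$. Joining consecutive split nodes by shortest paths always gives a shortest $a$–$c$ path, and every such path arises in this way.

For each sequence, let $\mathcal F_h$ consist of the closed $k$-step neighbourhoods of the shortest $a_{h-1}$–$a_h$ paths. Apply Lemma 1, with the algorithm for $i-1$ as the oracle, and keep the best result. The guarantee is $\psi(\rho_{i-2})=\rho_{i-1}$. Each of the boundedly many levels of recursion multiplies the time by $n^{O(B)}$. ∎

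## 4 Finding an approximately $k$-step-central shortest path

An optimal path may be much longer than $k$, so we cut it into blocks of length $O(k)$. Each node of the graph will be credited to only one block.

Fix integers $j\ge2$ and $q\ge2$, and put $B=\lceil k^{1/j}\rceil$. Fix endpoints $s\ne t$, and call $d(s,v)$ the *level* of $v$. Given an offset $o\in\{0,\dots,qk-1\}$, define cut levels

$$0=l_0<l_1<\dots<l_R=d(s,t).$$

The interior cut levels are all levels strictly between $0$ and $d(s,t)$ that are congruent to $o$ modulo $qk$. The *zone* $Z_i$ consists of the nodes with level in $[l_{i-1},l_i)$, except that $Z_R$ contains all nodes of level at least $l_{R-1}$. The zones partition $V$.

A pair $(a,c)$ is an *$i$-pair* if $a$ has level $l_{i-1}$, $c$ has level $l_i$, and $d(a,c)=l_i-l_{i-1}$. The *score* of a shortest path $Q$ joining an $i$-pair is $|\mathcal N_k(Q)\cap Z_i|$.

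**Algorithm 1** (approximate $k$-step-central shortest $s$–$t$ path)

1. For each offset $o$, perform steps 2 to 4.
2. Form the cut levels and zones.
3. For each $i$ and each $i$-pair $(a,c)$, compute a path by Lemma 3 below. Record an arc from $a$ to $c$ with the score of that path.
4. Find an $s$–$t$ path of largest total score in the resulting acyclic digraph. Concatenate the paths recorded on its arcs.
5. Return the most central of the paths obtained.

**Lemma 3.** *For any $i$-pair, the largest score can be approximated within a factor $\rho_{j-1}$ in time $n^{O(B)}$.*

*Proof.* Put $\lambda=\min\{k,B^{j-1}\}$. Since $l_i-l_{i-1}\le qk$ and $k\le B^j$, the block can be divided into at most $qB$ segments of length at most $\lambda$. Enumerate their split nodes as in Lemma 2.

Fix one sequence of split nodes. Let $I$ be the set of all nodes on shortest paths between consecutive split nodes. Every shortest path $Q$ through the split nodes satisfies $Q\subseteq I\subseteq\mathcal N_k[Q]$, because $\lambda\le k$. Therefore

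$$|\mathcal N_k(Q)\cap Z_i|=|(I\setminus Q)\cap Z_i|+|\mathcal N_k[Q]\cap(Z_i\setminus I)|.$$

The first term is nonnegative. It does not depend on $Q$, since $Q$ has exactly one node at each level from $l_{i-1}$ to $l_i$.

The second term is a coverage objective with weight one on $Z_i\setminus I$ and zero elsewhere. Lemma 2 supplies a $\rho_{j-2}$-approximate oracle for each segment. Lemma 1 then gives the factor $\rho_{j-1}$. ∎

**Theorem 1.** *Fix $j\ge1$ and $\alpha<\alpha_{j-1}$. On unweighted graphs, Problems (1) and (2) have $\alpha$-approximations that run in time $n^{O(k^{1/j})}$. The implied constant depends only on $j$ and $\alpha$.*

*Proof.* For $j=1$, use the exact algorithm of Phosavanh and Matsypura (2026). For $j\ge2$, choose $q$ and $T$ so that $(1-1/q)\rho_{j-1}\ge\alpha$. Evaluate all one-node paths directly, and run Algorithm 1 for all $s\ne t$.

Every concatenation $P$ of blocks $Q_1,\dots,Q_R$ has length $d(s,t)$, so it is a shortest path. Since $P\cap Z_i\subseteq Q_i$, we have $\mathcal N_k(Q_i)\cap Z_i\subseteq\mathcal N_k(P)$. Thus $C_k(P)$ is at least the total score.

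Let $P^*$ be an optimal path, with endpoints $s\ne t$. For each $v\in\mathcal N_k(P^*)$, fix a node $x\in P^*$ within distance $k$ of $v$. If $v$ and $x$ lie in the same zone, then $v$ contributes to the score of $P^*$. Their levels differ by at most $k$, so at most $k$ of the $qk$ offsets separate them.

For some offset, $P^*$ therefore has total score at least $(1-1/q)\,C_k(P^*)$. By Lemma 3, the algorithm obtains at least $\rho_{j-1}$ times this score.

For Problem (2), define scores with closed neighbourhoods. The first term in Lemma 3 becomes $|I\cap Z_i|$, and the rest is unchanged. ∎

## 5 The lower bound for unweighted graphs

We reduce from the following promise problem.

> **LABEL COVER($\delta$)**
>
> INSTANCE: A bipartite graph without isolated vertices, with left vertices $1,\dots,b$ and edge set $F$; alphabets $\Sigma,\Sigma'$; and a map $\pi_f:\Sigma\to\Sigma'$ for each $f\in F$. Labels $a_u\in\Sigma$ and $c_v\in\Sigma'$ satisfy the edge $f=(u,v)$ if $\pi_f(a_u)=c_v$.
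>
> QUESTION: Does some labelling satisfy every edge (*yes*), or does every labelling satisfy at most a fraction $\delta$ of the edges (*no*)?

Moshkovitz and Raz (2010) prove the following for every fixed $\delta>0$. There is a polynomial-time reduction from satisfiability to LABEL COVER($\delta$) that maps formulas of length $N$ to instances with $|F|\le N^{1+o(1)}$. The alphabet sizes depend only on $\delta$.

By duplicating labels, we assume that $|\Sigma|=2^p$ with $p\ge1$.

### 5.1 Nested networks

Fix integers $r\ge2$ and $\eta\ge1$, and suppose that $\theta:=\binom r2\delta\le1$. We define graphs $D_0,D_1,\dots$, each with a source and a sink. A *route* is a shortest path from the source to the sink.

Some nodes are *sites*. Each $D_i$ also has a probability distribution on a finite set of *clients*, and each client $e$ has a set $S(e)$ of sites. A route *serves* $e$ if it meets $S(e)$.

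The graph $D_0$ is a path with $2\eta$ edges. Its middle node is the only site, and it belongs to the only client.

The graph $D_i$ has one *stage* for each left vertex $u$. A stage consists of:

- an entry tree and an exit tree, both complete binary trees of depth $p$ with leaves indexed by $\Sigma$;
- for each $a\in\Sigma$, a copy $D^{u,a}$ of $D_{i-1}$, whose source is leaf $a$ of the entry tree and whose sink is leaf $a$ of the exit tree.

Join the exit root of each stage to the entry root of the next by an edge. Attach a new source to the first entry root and a new sink to the last exit root.

The graph is layered, with every edge joining consecutive layers. A route therefore amounts to choosing, for each $u$, a label $a_u$ and a route of $D^{u,a_u}$.

A random client of $D_i$ is drawn as follows.

1. Choose a right vertex $v$ with probability proportional to its degree.
2. Choose independent uniform edges $f_h=(u_h,v)$ at $v$, for $h=1,\dots,r$.
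3. Choose a uniform function $\omega:\Sigma'\to\{1,\dots,r\}$.
4. Choose independent clients $e_1,\dots,e_r$ of $D_{i-1}$.

For every $h$ and $a$ with $\omega(\pi_{f_h}(a))=h$, the client receives the sites of $e_h$ in the copy $D^{u_h,a}$. It has no other sites.

Define $\beta_0=1$ and

$$\beta_i=\theta\beta_{i-1}+(1-\theta)\big(1-(1-\beta_{i-1}/r)^r\big).\tag{3}$$

**Lemma 4.** *For fixed $j,r,\eta,\delta$, the graph $D_j$ and its clients can be constructed in polynomial time, and the following hold.*

*(a) The maximum degree is at most three. Sites have degree two, and the source and sink have degree one. Routes have length $O(b^j)$. Every client has at most $\varphi:=(r2^p)^j$ sites.*

*(b) A route is at distance at least $\eta$ from every site that it does not contain.*

*(c) In the yes case, some route serves every client.*

*(d) In the no case, every route serves a random client with probability at most $\beta_j$.*

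*Proof.* If $U_i$ is the set of clients of $D_i$, then $|U_i|\le|F|^r\,r^{|\Sigma'|}\,|U_{i-1}|^r$. The number of nodes grows by a factor $O(b)$ at each depth, so the construction is polynomial. Route lengths satisfy $\ell_i=b(\ell_{i-1}+2p+1)+1$, and the other claims in (a) follow from the construction.

For (b), a route that contains an interior node of a copy of $D_0$ contains the whole copy.

For (c), use a satisfying labelling, and in every chosen copy use the route given by induction. For any client, the index $h=\omega(c_v)$ satisfies $\omega(\pi_{f_h}(a_{u_h}))=h$. The route serves $e_h$ in $D^{u_h,a_{u_h}}$, so it serves the client.

For (d), fix a route of $D_i$ with labels $a_u$, and put $y_h=\pi_{f_h}(a_{u_h})$. Suppose that we label each right vertex by projecting along a random incident edge. The expected fraction of satisfied edges is then exactly $\Pr[y_1=y_2]$. This probability is therefore at most $\delta$, and $y_1,\dots,y_r$ are all distinct with probability at least $1-\theta$.

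Condition on $f_1,\dots,f_r$. Let $E_h$ be the event that $\omega(y_h)=h$ and that the route serves $e_h$ in $D^{u_h,a_{u_h}}$. The client is served exactly when some $E_h$ occurs. By induction, $\Pr[E_h]\le\beta_{i-1}/r$, so the union always has probability at most $\beta_{i-1}$.

If the $y_h$ are distinct, then the events $E_h$ are independent. Their union then has probability at most $1-(1-\beta_{i-1}/r)^r$, which is at most $\beta_{i-1}$. Averaging the two cases gives (3). ∎

We now remove the probabilities. Fix $\varepsilon\in(0,1]$, and let $\Lambda$ be the larger of $\lceil|U_j|/\varepsilon\rceil$ and the number of nodes of $D_j$. Replace each client of probability $\mu$ by $\lceil\Lambda\mu\rceil$ identical clients. Let $m\ge\Lambda$ be the new number of clients. In the no case, every route serves at most

$$\Lambda\beta_j+|U_j|\le(\beta_j+\varepsilon)\,m\tag{4}$$

of them. We may assume that every client has a site, since otherwise part (c) already shows that we are in the no case.

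### 5.2 From clients to nodes

Problems (1) and (2) do not prescribe the endpoints of the path. The next lemma handles this by placing copies of a graph in series. It holds with or without edge lengths.

**Lemma 5.** *Let $H$ be a connected graph with at most $2\Pi$ nodes and two terminals $s,t$. Form $G$ from $R=\lceil1/\varepsilon\rceil$ copies of $H$ by joining $t$ in each copy to $s$ in the next.*

*(a) If some shortest $s$–$t$ path $Q$ of $H$ has $C_k(Q)\ge\Pi$, then some $P\in\mathcal{SP}(G)$ has $C_k(P)\ge R\Pi$.*

*(b) If every shortest $s$–$t$ path $Q$ of $H$ has $C_k[Q]\le\beta\Pi$, then every $P\in\mathcal{SP}(G)$ has $C_k[P]\le(\beta+4\varepsilon)R\Pi$.*

*Proof.* For (a), concatenate the copies of $Q$.

For (b), the joining edges are bridges, so $P$ meets a consecutive run of copies. It crosses each copy strictly inside the run along a shortest $s$–$t$ path, and its nodes outside that copy cover nothing more there.

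In a copy that $P$ does not meet, every covered node is within $k$ hops of $s$ or $t$. Such a node is covered by any $s$–$t$ path of the copy.

Hence all but two copies contribute at most $\beta\Pi$ each. The remaining two contribute at most $4\Pi\le4\varepsilon R\Pi$ together. ∎

**Theorem 2.** *Fix $j\ge1$, $\alpha>\alpha_j$ and $\gamma>0$. Suppose that Problem (1) or (2), with $k$ part of the input, has an $\alpha$-approximation running in time $n^{O(k^\gamma)}$ on unweighted graphs of maximum degree three. Then satisfiability of CNF formulas of length $N$ can be decided in time $2^{N^{j\gamma+o(1)}}$. In particular, the Satisfiability Hypothesis implies $\gamma\ge1/j$.*

*Proof.* Take $\delta=r^{-3}$. As $r\to\infty$, the map in (3) converges uniformly on $[0,1]$ to $x\mapsto1-e^{-x}$, so $\beta_j\to\alpha_j$. Fix $r$ and $\varepsilon$ with $\beta_j+7\varepsilon<\alpha$, and fix $\eta$ with $2^{-\eta}\le\varepsilon$.

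Construct $D=D_j$ with its $m$ clients, and let $\ell$ be the length of its routes. Put

$$d_1=\lceil\log_2m\rceil,\qquad d_2=\lceil\log_2\varphi\rceil,\qquad d_4=\ell+d_1+d_2+d_3,$$

where $d_3$ is chosen below. Extend $D$ to a graph $H$ as follows. All trees are complete binary trees.

- Join each site by an edge to the root of its own *site tree*, of depth $d_1$.
- Give each client a *collector tree* of depth $d_2$ and a *payload tree* of depth $d_3$. Join their roots by an edge.
- For each client $e$ and site $x\in S(e)$, add a *link*. This is a new path with $d_4$ edges, from an unused leaf of the site tree of $x$ to an unused leaf of the collector tree of $e$.

The maximum degree is three. Set

$$k=d_1+d_2+d_3+d_4+2,\qquad \Pi=m(2^{d_3+1}-1).$$

Then $\Pi$ is the number of payload nodes, and $3d_4>k$. The other nodes number $N^{O(1)}(1+d_3)$. We can therefore choose $d_3=O(\log N)$ so that they number at most $\varepsilon\Pi$.

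A path that leaves $D$ and returns to it uses at least two links. Since $2d_4>\ell$, the shortest source–sink paths of $H$ are exactly the routes of $D$.

If a route serves $e$, then the whole payload of $e$ is within distance $k$ of it. In the yes case, some route therefore has open centrality at least $\Pi$.

Now suppose that a route does not serve $e$. Consider a path of length at most $k$ to the route from a node at depth $i$ in the payload of $e$. This path uses at most two links. It uses an odd number of links before it first reaches $D$, so that number is one.

The path thus first reaches $D$ at a site in $S(e)$, after at least $k-d_3+i$ edges. It then stays in $D$, since leaving and returning would take two more links. By Lemma 4(b), it needs at least $\eta$ further edges. Hence $i\le d_3-\eta$, and the route covers at most a fraction $2^{-\eta}\le\varepsilon$ of this payload.

In the no case, we add the served payloads, bounded by (4), the unserved payloads and the other nodes. Every route has closed centrality at most $(\beta_j+3\varepsilon)\Pi$.

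Apply Lemma 5. The resulting graph has maximum degree three. For both problems, its optimum is at least $R\Pi$ in the yes case and at most $(\beta_j+7\varepsilon)R\Pi<\alpha R\Pi$ in the no case. An $\alpha$-approximation distinguishes the two.

Finally, $n=N^{O(1)}$ and $k=O(b^j+\log N)\le N^{j+o(1)}$. The total running time is $2^{N^{j\gamma+o(1)}}$. ∎

Theorems 1 and 2 together give the thresholds.

**Corollary 1.** *Assume the Satisfiability Hypothesis, and let $\alpha_j<\alpha<\alpha_{j-1}$. The least $\gamma$ for which Problem (1) or (2) has an $\alpha$-approximation in time $n^{O(k^\gamma)}$ on unweighted graphs is exactly $1/j$.*

The reduction is polynomial for each fixed $j$, and $\alpha_j\to0$. This gives a consequence under the standard assumption.

**Corollary 2.** *Unless $\mathrm P=\mathrm{NP}$, neither problem has a polynomial-time constant-factor approximation when $k$ is part of the input, even on unweighted graphs of maximum degree three.*

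**Remark 1.** The lower bound does not vanish if the hypothesis fails. If satisfiability merely has no $2^{O(N^c)}$ algorithm for some $c>0$, then Theorem 2 still gives $\gamma\ge c/j$.

## 6 The case of weighted graphs

Edges now have positive integer lengths, which determine the shortest paths. As in Phosavanh and Matsypura (2026), reach is still measured in hops. We strengthen their NP-hardness result to a bound on approximation, for fixed $k$ and bounded degree.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every fixed $k>C$, it is NP-hard to approximate Problem (1) or (2) within the factor $C/k$ on weighted graphs of maximum degree three.*

*Proof.* Use Lemma 4 with $r=2$ and $\delta=1/2$, so that $p$ is an absolute constant. Equation (3) becomes $\beta_i=\beta_{i-1}-\beta_{i-1}^2/8$. Hence $1/\beta_i\ge1/\beta_{i-1}+1/8$, and $\beta_j<8/j$. Set

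$$j=\left\lfloor\frac{k-4}{2p+4}\right\rfloor,\qquad \eta=j,\qquad \varepsilon=\frac1j,\qquad d_2=j(p+1),\qquad d_3=k-d_2-2.$$

Then $\varphi=2^{d_2}$ and $d_3\ge d_2+2j+2$.

Modify $D=D_j$ by replacing each site that belongs to some client with a path. This path contains one *port* for each client of the site, and consecutive ports are $\eta$ hops apart. Give all edges length one. Then lengthen one edge in each copy of $D_0$ so that all copies have the same total length. The shortest source–sink paths are still the routes.

Give each client a collector tree and a payload tree as before, with depths $d_2$ and $d_3$. Join each of its ports by an edge to an unused leaf of its collector tree. Make every edge outside $D$ longer than a route, so that shortest source–sink paths stay in $D$. The resulting graph $H$ has maximum degree three.

A route that serves $e$ covers the payload of $e$, because $k=d_2+d_3+2$.

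Suppose that a route does not serve $e$, and consider a path to it from depth $i$ in the payload of $e$. This path first reaches $D$ at a port of $e$, after at least $k-d_3+i$ hops. It then needs at least $\eta$ hops within $D$ to reach either the route or another port. So the route covers at most a fraction $2^{-\eta}\le\varepsilon$ of this payload.

Let $\Pi=m(2^{d_3+1}-1)$ be the number of payload nodes. The other nodes number at most

$$m+j\varphi m+2\varphi m\le4j\varphi m\le m2^{d_3}/j\le\varepsilon\Pi.$$

As in Theorem 2, inequality (4) and Lemma 5 now give a graph whose optimum is at least $R\Pi$ in the yes case. In the no case it is at most $(\beta_j+7\varepsilon)R\Pi<(15/j)R\Pi$.

For $k\ge4p+16$ we have $j\ge k/(4p+8)$. The constant $C=16(4p+8)$ therefore suffices. ∎

For closed neighbourhoods, the order $1/k$ is attainable in quasi-polynomial time. The proof uses the tree rounding of Garg et al. (2000) on a recursion tree, in the manner of Grandoni et al. (2019). We arrange the analysis so that the loss depends on the size of a neighbourhood and not on the depth of the recursion.

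**Theorem 4.** *Let $\varphi=\max_v|\mathcal N_k[v]|$. On weighted graphs, Problem (2) has a $1/(1+2\log_2\varphi)$-approximation running in time $n^{O(\log n)}$ times a polynomial in the input length. For maximum degree three, the guarantee is at least $1/(2k+5)$.*

*Proof.* Try all endpoints $s,t$. Order the nodes as $v_1=s,v_2,\dots,v_n$ by distance from $s$.

Describe a shortest path by its *state* at each time $i$, which is its last node among $v_1,\dots,v_i$. The state at time zero is empty, and step 1 moves to $s$. Each later step $i$ either keeps the state $x$, or moves to $v_i$ along an edge $xv_i$ of length $d(s,v_i)-d(s,x)$. Pad the number of steps to a power of two with steps that keep the state.

A move to $v_i$ covers $\mathcal N_k[v_i]$. Each node $e$ can therefore be covered at no more than $\varphi$ of the steps. Call these steps *relevant* to $e$.

A *context* $\tau$ is a dyadic interval of steps, together with the states at the ends of this interval and of all dyadic intervals containing it. The root context runs from the empty state to $t$. Suppose that $\tau$ has more than one step. For each midpoint state $u$ of a valid sequence between its end states, $\tau$ has two children $\tau u0$ and $\tau u1$, one for each half. There are $n^{O(\log n)}$ contexts.

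Maximise $\sum_ez_{\mathrm{root},e}$ subject to $x_{\mathrm{root}}=1$, to $0\le z_{\tau,e}\le x_\tau$ for all $\tau$ and $e$, and to

$$x_{\tau u0}=x_{\tau u1},\qquad x_\tau=\sum_ux_{\tau u0},\qquad z_{\tau,e}=\sum_u(z_{\tau u0,e}+z_{\tau u1,e})$$

for all contexts with children. For a one-step context, require $z_{\tau,e}=0$ unless its step covers $e$. Every shortest $s$–$t$ path gives a feasible solution of value $C_k[P]$, by crediting each covered node to the first step that covers it.

Round an optimal solution from the root. At $\tau$, choose $u$ with probability $x_{\tau u0}/x_\tau$, and continue independently in the two children. This produces a shortest $s$–$t$ path.

Fix a node $e$. For a dyadic interval $J$, let $Y_J$ be the sum of $z_{\tau,e}/x_\tau$ over the chosen one-step contexts inside $J$. Given the context $\tau$ chosen for $J$, the expectation of $Y_J$ is $z_{\tau,e}/x_\tau\le1$. Write $Y$ for the sum at the root, so that $\mathbb E Y=z_{\mathrm{root},e}$.

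For each dyadic interval $J$ with more than one step, let $J'$ be a half with the smaller number of relevant steps, and let $J''$ be the other half. Given their contexts, the halves are independent. Hence $\mathbb E[Y_{J'}Y_{J''}]\le\mathbb EY_{J'}$.

A relevant step lies in at most $\log_2\varphi$ of the halves $J'$, because the number of relevant steps at least doubles from $J'$ to $J$. Each one-step term of $Y$ is at most one. Therefore

$$\mathbb EY^2\le\mathbb EY+2\sum_J\mathbb EY_{J'}\le(1+2\log_2\varphi)\,\mathbb EY.$$

If $Y>0$, then $e$ is covered. By the Cauchy–Schwarz inequality, this has probability at least $z_{\mathrm{root},e}/(1+2\log_2\varphi)$. Summing over $e$ gives the guarantee in expectation.

The probability that $e$ is missed can be computed bottom-up over the contexts, so the method of conditional expectations makes the rounding deterministic. For maximum degree three, $\varphi\le3\cdot2^k$, and hence $1+2\log_2\varphi\le2k+5$. ∎

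**Remark 2.** For Problem (2), Theorem 3 is thus best possible up to the value of $C$, unless NP has quasi-polynomial algorithms. For Problem (1) on weighted graphs, we prove only the lower bound.

## 7 Conclusion

Under the Satisfiability Hypothesis, the exponent of the algorithm of Phosavanh and Matsypura cannot be reduced to a smaller power of $k$, even if only 64% of the optimal coverage is required. At 63%, the exponent $O(\sqrt k)$ suffices. The same pattern repeats at every threshold $\alpha_j$.

Three questions remain. First, at a threshold $\alpha=\alpha_j$ itself, our bounds leave the power of $k$ between $1/(j+1)$ and $1/j$. Second, Theorem 2 lets $k$ grow with $n$, so it does not exclude running times $g(k)\,n^{O(1)}$ for rapidly growing $g$. Third, we do not know whether the guarantee of Theorem 4 can be reached in polynomial time.
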